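# The inertial proximal method between monotone and cyclically monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a maximal monotone operator on a Hilbert space, with at least one zero. The inertial proximal method
$$x^{k+1}-x^k-\alpha(x^k-x^{k-1})+\lambda A(x^{k+1})\ni 0$$
is known to converge weakly for $0\le\alpha<1/3$, and for $0\le\alpha<1$ if $A$ is a subdifferential. We study the operators in between. We measure them by an angle $\theta<\pi/2$, which is at most $\pi/n$ when $A$ is $n$-cyclically monotone, and prove weak convergence for every $\lambda>0$ as soon as $0\le\alpha<\cos\theta$. As $\theta\to0$ this bound is optimal up to $O(\theta^3)$, although matrices of the same angle tolerate inertia up to $1-\theta^2/4+O(\theta^4)$. For $n$-cyclically monotone operators, $n\ge3$, the critical inertia lies between $\cos(\pi/n)$ and $2\cos(\pi/2n)-1$. On the class of $\beta$-cocoercive operators of angle at most $\theta\in\,]0,\pi/2[$ we obtain exact conditions: the oscillator $\ddot x+\gamma\dot x+A(x)=0$ always converges weakly if and only if $\beta\gamma^2>\sin^2\theta$, and its implicit discretization does so for all stepsizes if and only if $\beta\gamma^2\ge\sin^2\theta$.

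**Key words:** Hilbert space, $n$-cyclically monotone operator, sectorial operator, inertial proximal method, heavy ball with friction, weak convergence.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $A:H\to\mathcal P(H)$ is a maximal monotone operator whose set of zeros $S:=A^{-1}(\{0\})$ is nonempty. To compute a point of $S$, Alvarez and Attouch [2] proposed the iteration
$$\text{(Inertial-Prox)}\qquad x^{k+1}=J^A_{\lambda_k}\big(x^k+\alpha_k(x^k-x^{k-1})\big),\qquad k=1,2,\dots,$$
where $J^A_\lambda=(I+\lambda A)^{-1}$, $\lambda_k>0$, $\alpha_k\in[0,1[$, and $x^0,x^1\in H$ are arbitrary. For
$$\alpha_k\equiv\frac1{1+\gamma h},\qquad \lambda_k\equiv\frac{h^2}{1+\gamma h},\tag{1}$$
this is the implicit scheme of stepsize $h$ for the heavy ball with friction
$$\text{(HBF)}\qquad \ddot x(t)+\gamma\dot x(t)+A(x(t))\ni0 .$$

Suppose that the parameters are constant. The iterates converge weakly when $\alpha<1/3$, whatever $A$ is [2]. They converge weakly for every $\alpha<1$ when $A$ is the subdifferential of a closed proper convex function [1]. These two classes of operators are the ends of a classical scale. Recall that $A$ is *$n$-cyclically monotone* if
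$$\sum_{k=1}^n\langle g_k,x_k-x_{k-1}\rangle\ge0\qquad\text{whenever } g_k\in A(x_k)\text{ and }x_0=x_n .$$
The case $n=2$ is monotonicity. By Rockafellar's theorem [15], a maximal monotone operator is a subdifferential exactly when it has this property for all $n$. We ask how the admissible inertia passes from $1/3$ to $1$ along this scale.

Asplund [3] showed that a linear operator is $n$-cyclically monotone if and only if its complex numerical range lies in the sector $|\arg\zeta|\le\pi/n$. We impose a sector condition on the tangent planes to the graph of $A$. This defines the operators *of angle at most $\theta$*, with no smoothness or single-valuedness required. Our main result (Theorem 2.1) is that for these operators (Inertial-Prox) converges weakly whenever
$$0\le\alpha_k\le\alpha<\cos\theta$$
and $\lambda_k$ has a finite positive limit. No condition involves the iterates, and $\{\alpha_k\}$ need not be monotone.

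The bound is asymptotically optimal, and an eigenvalue computation would not predict it. As $\theta\to0$, the critical inertia is $1-\theta^2/2+O(\theta^3)$, whereas for matrices it is $1-\theta^2/4+O(\theta^4)$ (Theorem 3.1). For $n$-cyclically monotone operators, its distance to $1$ is of exact order $n^{-2}$. For $n=3$ it lies between $0.714$ and $0.733$. We do not find its exact value for a fixed $\theta>0$ or a fixed $n\ge3$.

Earlier ways of exceeding $1/3$ for operators that are not subdifferentials rely on under-relaxation, Yosida regularization or cocoercivity; see [4, 6, 12], and [9] for tests of such conditions on rotations. For $A=\nabla f+B$, with $f$ convex and $B$ $\beta$-cocoercive, Attouch and Maingé [5] proved that (HBF) converges when $\beta\gamma^2>1$, which is sharp among all cocoercive operators. For $f=0$, the known discrete condition can be written $\lambda(3\alpha-1)<2\beta(1-\alpha)^2$ (see [4, 12]). When $B$ has angle at most $\theta$, we show that $\beta$ may be replaced by $\beta/\sin^2\theta$ in both conditions (Theorems 2.2 and 2.3). The resulting threshold for $\beta\gamma^2$ is exact (Proposition 3.1).

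The structure of $n$-cyclically monotone operators has been studied in [7, 10], among others. The closest method that we know of is the multiplier technique of Nevanlinna and Odeh [13], which sums inequalities of cyclic type along the orbit of a multistep scheme. We use this idea in Proposition 2.2(b). It is effective for small $n$, but there it only reaches an inertia of about $1-1/(2n)$. The order $n^{-2}$ comes from an inequality for cycles of *arbitrary* length (Proposition 2.1), whose proof uses the maximality of $A$.

## 2 Asymptotic convergence

### 2.1 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the scalar product and the norm, $G(A)$ for the graph of $A$, and $[t]_+:=\max\{t,0\}$. The standard facts on maximal monotone operators can be found in [8]. An operator $B:H\to H$ is $\beta$-cocoercive, with $\beta>0$, if $\langle B(x)-B(y),x-y\rangle\ge\beta|B(x)-B(y)|^2$ for all $x,y$. We shall use the following criterion.

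**Theorem A** ([2, Theorem 2.1]). *Let $\{x^k\}$ be generated by* (Inertial-Prox) *with $\inf\lambda_k>0$ and $\sup\alpha_k<1$. If $\sum_k\alpha_k|x^k-x^{k-1}|^2<\infty$, then $x^k$ converges weakly to a point of $S$.*

From now on $\theta\in[0,\pi/2[$. A bounded linear map $M$ is *$\theta$-sectorial* if, for all $u,v$,
$$\langle Mu,u\rangle\ge0,\qquad|\langle Mu,v\rangle-\langle Mv,u\rangle|\le\tan\theta\,\big(\langle Mu,u\rangle+\langle Mv,v\rangle\big).\tag{2}$$
This says that its complex numerical range lies in the sector $|\arg\zeta|\le\theta$. The property is preserved by sums, direct sums and inversion. On $\mathbb R^2=\mathbb C$, multiplication by $a$ has it when $|\arg a|\le\theta$.

Recall that a Lipschitz map from an open subset of $\mathbb R^2$ into a Hilbert space is differentiable almost everywhere.

**Definition 2.1** *A monotone operator $A$ has angle at most $\theta$ if every Lipschitz map $(x,g):U\to G(A)$, with $U\subset\mathbb R^2$ open, satisfies almost everywhere*
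$$|\langle\partial_1g,\partial_2x\rangle-\langle\partial_2g,\partial_1x\rangle|\le\tan\theta\,\big(\langle\partial_1g,\partial_1x\rangle+\langle\partial_2g,\partial_2x\rangle\big).\tag{3}$$

By the chain rule, a $C^1$ map with $\theta$-sectorial derivative has angle at most $\theta$.

**Lemma 2.1**

(a) *An $n$-cyclically monotone operator, $n\ge3$, has angle at most $\pi/n$. In particular, subdifferentials have angle $0$.*

(b) *If $A$ and a Lipschitz monotone map $W:H\to H$ have angle at most $\theta$, then so does $A+W$.*

(c) *If $A$ is maximal monotone of angle at most $\theta$, then so is its Yosida approximation $A_\mu=(I-J_\mu^A)/\mu$, for every $\mu>0$.*

**Proof.** (a) Let $(x,g)$ be differentiable at $p$, and set $m_{il}:=\langle\partial_ig(p),\partial_lx(p)\rangle$. Apply $n$-cyclic monotonicity at the points $p+\varepsilon(\cos\frac{2\pi k}n,\pm\sin\frac{2\pi k}n)$, $k=1,\dots,n$. Subtracting $g(p)$ from every $g_k$ does not change the sum. Dividing by $n\varepsilon^2/2$ and letting $\varepsilon\to0$, we get
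$$\Big(1-\cos\frac{2\pi}n\Big)(m_{11}+m_{22})\pm\sin\frac{2\pi}n\,(m_{12}-m_{21})\ge0,$$
which is (3) with $\theta=\pi/n$.

(b) If $(x,g)$ takes values in $G(A+W)$, add the inequalities (3) for $(x,g-W(x))$ and $(x,W(x))$.

(c) If $(y,g)$ takes values in $G(A_\mu)$, then $(y-\mu g,g)$ takes values in $G(A)$. Passing from $y-\mu g$ to $y$ leaves the left side of (3) unchanged and does not decrease the right side. $\square$

For example, consider the saddle operator $(u,v)\mapsto(\partial f_1(u)+K^*v)\times(\partial f_2(v)-Ku)$, where $f_i$ is $\mu_i$-strongly convex and $K$ is bounded and linear. By (a) and (b), it has angle at most $\arctan(\|K\|/\sqrt{\mu_1\mu_2})$.

### 2.2 An inequality for long cycles

We begin in the smooth case, with the classical device of building a Lyapunov function by integration along a flow (see [11]).

**Lemma 2.2** *Let $E$ be a Euclidean space and let $T:E\to E$ be a $C^1$ map having a zero. Assume that $T'(x)$ is $\theta$-sectorial and that $\langle T'(x)u,u\rangle>0$, for all $x$ and all $u\neq0$. Then there is $\Psi\in C^1(E)$ such that $|\nabla\Psi(x)-T(x)|\le\sin\theta\,|T(x)|$ for all $x$.*

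**Proof.** Let $X(t,x)$ be the flow of $-T$. Every closed ball centered at the zero of $T$ is forward invariant, and on it $T'$ is bounded and uniformly positive definite. Fix $x,\xi_0\in E$ and set
$$M(t):=T'(X(t,x)),\qquad g(t):=T(X(t,x)),\qquad \xi(t):=D_xX(t,x)\xi_0 .$$
Both $g$ and $\xi$ solve $\dot\eta=-M\eta$, so they decay exponentially, locally uniformly in $x$. Hence $\Phi(x):=\int_0^\infty|g(t)|^2dt$ is of class $C^1$. With $g_0:=T(x)$, we have
$$\langle\nabla\Phi(x),\xi_0\rangle=2\int_0^\infty\langle M\xi,g\rangle\,dt,\qquad\langle g_0,\xi_0\rangle=\int_0^\infty\big(\langle M\xi,g\rangle+\langle Mg,\xi\rangle\big)\,dt,$$
the second identity being obtained by integrating $\frac d{dt}\langle g,\xi\rangle$. Thus $w:=\nabla\Phi(x)-g_0$ satisfies
$$\langle w,\xi_0\rangle=\int_0^\infty\big(\langle M\xi,g\rangle-\langle Mg,\xi\rangle\big)\,dt .$$
If $g_0=0$, then $w=0$. The choice $\xi_0=g_0$ gives $\xi=g$, so $\langle w,g_0\rangle=0$. Moreover, by (2),
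$$|\langle w,\xi_0\rangle|\le\tan\theta\int_0^\infty\big(\langle Mg,g\rangle+\langle M\xi,\xi\rangle\big)\,dt=\tfrac12\tan\theta\,(|g_0|^2+|\xi_0|^2).$$
Maximizing over $|\xi_0|=|g_0|$ gives $|w|\le\tan\theta\,|g_0|$. For $\Psi:=\cos^2\theta\,\Phi$ we conclude that
$$|\nabla\Psi(x)-g_0|^2=\cos^4\theta\,|w|^2+\sin^4\theta\,|g_0|^2\le\sin^2\theta\,|g_0|^2.\qquad\square$$

This lemma controls $T$ along curves, while an algorithm gives information only at its iterates. Between two iterates $|T|$ may be much larger than at either of them. We get around this by passing to a product space, where all the given values have the same norm, and by truncating the operator at that norm.

**Proposition 2.1** *Let $A$ be maximal monotone of angle at most $\theta$, and let $g_k\in A(x_k)$ for $k=1,\dots,N$. Assume that either $x_0=x_N$ or $0\in A(x_0)$, and set $d_k:=x_k-x_{k-1}$. Then*
$$-\sum_{k=1}^N\langle g_k,d_k\rangle\le\sin\theta\,\Big(\sum_{k=1}^N|g_k|^2\Big)^{1/2}\Big(\sum_{k=1}^N|d_k|^2\Big)^{1/2}.\tag{4}$$
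*Equivalently, for every $t>0$,*
$$\cos^2\theta\sum_{k=1}^N|d_k|^2\le\sum_{k=1}^N|d_k+tg_k|^2.\tag{5}$$

**Proof.** Set $\Sigma:=\sum\langle g_k,d_k\rangle$, $R:=(\sum|g_k|^2)^{1/2}$ and $L:=(\sum|d_k|^2)^{1/2}$. Inequality (5) reads $-2\Sigma\le tR^2+L^2\sin^2\theta/t$, and minimizing over $t$ shows that it is equivalent to (4). In Steps 1 to 3 we assume that $x_0=x_N$.

*Step 1: regularization.* We have $A_\mu(x_k+\mu g_k)=g_k$, and (4) is continuous in the data. By Lemma 2.1(c), we may therefore suppose that $A$ is a Lipschitz map on $H$.

Let $V$ be the span of the $x_k$ and the $g_k$, let $P$ be the orthogonal projection onto $V$, and set $B:=PA|_V$. Fix $u,v\in V$, and apply (3) to the maps $(s,t)\mapsto(y+su+tv,\,A(y+su+tv))$, $y\in V$. By Fubini's theorem, (2) holds for this pair $u,v$ and $M=B'(y)$, at almost every $y\in V$. Since (2) is a convex condition on $M$, it holds everywhere for the derivative of a mollification of $B$.

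We mollify $B$ and add $\varepsilon I$, which changes the values $B(x_k)=g_k$ arbitrarily little. It is thus enough to prove (4) for a $C^1$, Lipschitz, strongly monotone map $B:V\to V$ with $\theta$-sectorial derivative. We may assume that $R>0$.

*Step 2: cyclic shifts.* On $E:=V^N$ define $\mathbf B(u_1,\dots,u_N):=(B(u_1),\dots,B(u_N))$. With indices taken modulo $N$, let $\mathbf x_j:=(x_{j+1},\dots,x_{j+N})$ and $\mathbf g_j:=\mathbf B(\mathbf x_j)$. For every $j$,
$$|\mathbf g_j|=R,\qquad|\mathbf x_j-\mathbf x_{j-1}|=L,\qquad\langle\mathbf g_j,\mathbf x_j-\mathbf x_{j-1}\rangle=\Sigma .$$
The map $\mathbf B$ is a $C^1$ diffeomorphism. Its inverse is strongly monotone and has $\theta$-sectorial derivative.

*Step 3: truncation.* The function $\chi(\mathbf g):=\frac13[\,|\mathbf g|-R\,]_+^3$ is convex and $C^2$. For $\kappa>0$, the map $\mathbf B^{-1}+\kappa\nabla\chi$ is $C^1$ and strongly monotone, with $\theta$-sectorial derivative. It is therefore a diffeomorphism, and its inverse $T$ satisfies the hypotheses of Lemma 2.2. Since $\nabla\chi(\mathbf g_j)=0$, we have $T(\mathbf x_j)=\mathbf g_j$.

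If $\mathbf g=T(\mathbf x)$, the monotonicity of $\mathbf B^{-1}$ gives
$$\kappa\,[\,|\mathbf g|-R\,]_+^2\,|\mathbf g|=\kappa\langle\nabla\chi(\mathbf g),\mathbf g\rangle\le\langle\mathbf x-\mathbf B^{-1}(0),\mathbf g\rangle .$$
Hence $|T|\le R+c\,\kappa^{-1/2}$ on the polygon with vertices $\mathbf x_j$, where $c$ does not depend on $\kappa$.

Let $\Psi$ be given by Lemma 2.2. On the segment $[\mathbf x_{j-1},\mathbf x_j]$ we have $\langle T(\cdot),\mathbf x_j-\mathbf x_{j-1}\rangle\le\Sigma$, because $T$ is monotone. Integration along this segment yields
$$\Psi(\mathbf x_j)-\Psi(\mathbf x_{j-1})\le\Sigma+\sin\theta\,(R+c\,\kappa^{-1/2})L .$$
The left sides add up to $0$ over $j=1,\dots,N$. Letting $\kappa\to\infty$ proves (4).

*Step 4: chains starting at a zero.* Suppose now that $0\in A(x_0)$, and fix $t,\varepsilon>0$. The operator $A^\varepsilon:=A+\varepsilon(I-x_0)$ is maximal monotone of angle at most $\theta$, and $g_k^\varepsilon:=g_k+\varepsilon(x_k-x_0)\in A^\varepsilon(x_k)$ for $k\le N$. We extend the chain to a cycle by setting
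$$x_k:=J_t^{A^\varepsilon}(x_{k-1}),\quad g_k^\varepsilon:=-d_k/t\quad(N<k<m),\qquad x_m:=x_0,\quad g_m^\varepsilon:=0 .$$
The proximal steps contribute nothing to the right side of (5), so
$$\cos^2\theta\sum_{k=1}^N|d_k|^2\le\sum_{k=1}^N|d_k+tg_k^\varepsilon|^2+|x_{m-1}-x_0|^2 .$$
The map $J_t^{A^\varepsilon}$ is a strict contraction with fixed point $x_0$, so the last term vanishes as $m\to\infty$. It remains to let $\varepsilon\to0$. $\square$

For $\theta=0$ and $x_0=x_N$, inequality (4) is cyclic monotonicity. Its constant is optimal for every $\theta$. Indeed, for $A(x)=e^{-i\theta}x$ on $\mathbb C$ and $x_k=e^{2\pi ik/N}$, one finds $-\Sigma=RL\sin(\theta-\pi/N)$.

### 2.3 Main result

For a sequence generated by (Inertial-Prox) we write
$$d^k:=x^k-x^{k-1},\qquad g^k:=\frac{\alpha_{k-1}d^{k-1}-d^k}{\lambda_{k-1}}\in A(x^k)\quad(k\ge2).$$
The letter $C$ denotes constants that do not depend on the upper limit of summation or integration.

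**Theorem 2.1** *Let $A$ be a maximal monotone operator of angle at most $\theta$ with $S\ne\emptyset$, and let $\{x^k\}$ be generated by* (Inertial-Prox). *Assume that:*

(i) *$\lambda_k\to\lambda$ for some $\lambda\in\,]0,\infty[$.*

(ii) *There is $\alpha<\cos\theta$ such that $0\le\alpha_k\le\alpha$ for all $k$.*

*Then $\sum_k|x^{k+1}-x^k|^2<\infty$, and $x^k$ converges weakly to a point of $S$. If $A$ is maximal monotone and $n$-cyclically monotone, $n\ge3$, this applies with $\theta=\pi/n$.*

**Proof.** Choose $\eta>0$ with $\eta+(1+\eta)\alpha<\cos\theta$, and then $m\ge2$ such that $|1-\lambda/\lambda_k|\le\eta$ for $k\ge m$. For $k>m$,
$$|d^k+\lambda g^k|=\Big|\Big(1-\frac\lambda{\lambda_{k-1}}\Big)d^k+\frac{\lambda}{\lambda_{k-1}}\alpha_{k-1}d^{k-1}\Big|\le\eta|d^k|+(1+\eta)\alpha|d^{k-1}| .$$
Take $z\in S$ and apply (5), with $t=\lambda$, to the chain $z,x^m,\dots,x^N$. Writing $\ell_N:=(\sum_{k=m+1}^N|d^k|^2)^{1/2}$, we obtain from Minkowski's inequality that
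$$\cos\theta\;\ell_N\le|x^m-z+\lambda g^m|+\eta\,\ell_N+(1+\eta)\alpha\,(\ell_N+|d^m|).$$
Hence $\{\ell_N\}$ is bounded, and Theorem A applies. The last assertion follows from Lemma 2.1(a). $\square$

With constant parameters, the bound can be improved for large angles and for small $n$. We need the identity on which [2] is based, in summed form. Set
$$D_N:=\sum_{k=2}^N|d^k|^2,\qquad \Gamma_N:=\sum_{k=2}^N\langle d^k,d^{k-1}\rangle,\qquad E_N:=\sum_{k=2}^N|d^k+d^{k-1}|^2,$$
and note that
$$\Gamma_N\le D_N+C,\qquad E_N\le2D_N+2\Gamma_N+C\le4D_N+C.\tag{6}$$

**Lemma 2.3** *Let $\alpha_k\equiv\alpha$, $\lambda_k\equiv\lambda$ and $z\in S$. If $D_N\to\infty$, then for infinitely many $N$*
$$0\le\lambda\sum_{k=2}^N\langle g^k,x^k-z\rangle\le C+\frac\alpha2E_N-\frac{1+\alpha}2D_N.\tag{7}$$

**Proof.** The first inequality is monotonicity. Let $\varphi_k:=\frac12|x^k-z|^2$. From $\langle d^k,x^k-z\rangle=\varphi_k-\varphi_{k-1}+\frac12|d^k|^2$ we get
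$$\lambda\langle g^k,x^k-z\rangle=(\varphi_{k-1}-\alpha\varphi_{k-2})-(\varphi_k-\alpha\varphi_{k-1})+\frac\alpha2|d^k+d^{k-1}|^2-\frac{1+\alpha}2|d^k|^2 .$$
Summation gives (7) whenever $\varphi_N\ge\alpha\varphi_{N-1}$. If this held only for finitely many $N$, then $\varphi_N$ would decay geometrically and $D_N$ would be bounded. $\square$

**Proposition 2.2** *Let $A$ be maximal monotone with $S\neq\emptyset$, and let $\alpha_k\equiv\alpha$, $\lambda_k\equiv\lambda$. The conclusions of Theorem 2.1 hold in each of the following cases:*

(a) *$A$ has angle at most $\theta\in[\pi/3,\pi/2[$ and $\alpha<1/(4\sin^2\theta-1)$.*

(b) *$A$ is $n$-cyclically monotone, $n\ge3$, and $\alpha<(4n-7)/(4n-5)$.*

**Proof.** By Theorem A it suffices to rule out $D_N\to\infty$. Suppose that it holds, and let $N$ run through the integers given by Lemma 2.3.

(a) By (6) and (7), $2\alpha\Gamma_N\ge(1-\alpha)D_N-C$. In particular $\alpha>0$. Since $\alpha<1/2$, we have $s:=1/(2\alpha)>1$. Apply (5) with $t=s\lambda$ to the chain $z,x^2,\dots,x^N$:
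$$\begin{aligned}\cos^2\theta\,D_N&\le C+\sum_{k=2}^N|(1-s)d^k+s\alpha d^{k-1}|^2\\&\le C+\big[(s-1)^2+s^2\alpha^2-s(s-1)(1-\alpha)\big]D_N=C+\Big(1-\frac{1+\alpha}{4\alpha}\Big)D_N .\end{aligned}$$
This forces $4\alpha\sin^2\theta\ge1+\alpha$, contrary to the hypothesis.

(b) For $m\ge2$, the $n$ points $z,x^m,x^{m+2},\dots,x^{m+2(n-2)}$ give
$$\langle g^m,x^m-z\rangle+\sum_{j=1}^{n-2}\langle g^{m+2j},x^{m+2j}-x^{m+2j-2}\rangle\ge0.\tag{8}$$
On the other hand,
$$\lambda\langle g^k,x^k-x^{k-2}\rangle=\frac{1+\alpha}2\big(|d^{k-1}|^2-|d^k|^2\big)-\frac{1-\alpha}2|d^k+d^{k-1}|^2 .$$
For each $j$, the sum of these quantities over $2+2j\le k\le N+2j$ is at most $C-\frac{1-\alpha}2E_N$. Summing (8) over $m=2,\dots,N$ and using (7), we find
$$(1+\alpha)D_N\le C+\big(\alpha-(n-2)(1-\alpha)\big)E_N .$$
By (6), $1+\alpha\le4[\alpha-(n-2)(1-\alpha)]_+$. This means $(4n-5)\alpha\ge4n-7$, a contradiction. $\square$

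The bound in (a) joins $\cos\theta$ at $\theta=\pi/3$ and tends to $1/3$ as $\theta\to\pi/2$. The bound in (b) exceeds $\cos(\pi/n)$ for $3\le n\le8$.

### 2.4 The cocoercive case

In this subsection $A=\partial f+B$, where $f$ is closed, proper and convex, and $B$ is $\beta$-cocoercive of angle at most $\theta$. As before, $S\ne\emptyset$. Given $z\in S$, we set
$$F:=f+\langle B(z),\cdot\rangle,\qquad B_z:=B-B(z).$$
Then $A=\partial F+B_z$, the point $z$ minimizes $F$, and $B_z$ is an operator of angle at most $\theta$ that vanishes at $z$. Consequently
$$\langle g,x-z\rangle\ge\beta|B_z(x)|^2\qquad\text{for all }g\in A(x).\tag{9}$$

**Theorem 2.2** *For such an operator $A$, let $\{x^k\}$ be generated by* (Inertial-Prox) *with constant parameters satisfying*
$$\lambda(3\alpha-1)\sin^2\theta<2\beta(1-\alpha)^2.\tag{10}$$
*Then $x^k$ converges weakly to a point of $S$. In particular, if $\beta\gamma^2\ge\sin^2\theta$, the scheme* (1) *converges weakly for every $h>0$.*

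**Proof.** Suppose again that $D_N\to\infty$, and let $N$ be as in Lemma 2.3. Set $b^k:=B_z(x^k)$. By (6), (7) and (9),
$$\lambda\beta\sum_{k=2}^N|b^k|^2\le C+\frac{3\alpha-1}2D_N,$$
so that $\alpha\ge1/3$. Since $g^k-b^k\in\partial F(x^k)$, we have
$$\sum_{k=3}^N\langle g^k-b^k,d^k\rangle\ge F(x^N)-F(x^2)\ge F(z)-F(x^2).$$
Combining this with (4) for $B_z$ and the chain $z,x^2,\dots,x^N$, we obtain
$$(1-\alpha)D_N-C\le D_N-\alpha\Gamma_N=-\lambda\sum_{k=2}^N\langle g^k,d^k\rangle\le C+\lambda\sin\theta\,\Big(\sum_{k=2}^N|b^k|^2\Big)^{1/2}(C+D_N)^{1/2}.$$
Dividing by $D_N$ and passing to the limit gives $(1-\alpha)^2\le\lambda(3\alpha-1)\sin^2\theta/(2\beta)$, which contradicts (10). So Theorem A applies.

For the parameters (1) we have $(1-\alpha)^2=\lambda\alpha\gamma^2$, and (10) becomes $(3\alpha-1)\sin^2\theta<2\alpha\beta\gamma^2$. This holds when $\beta\gamma^2\ge\sin^2\theta$, because $3\alpha-1<2\alpha$. $\square$

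The continuous counterpart follows the plan of [5], with (4) in place of the Cauchy–Schwarz inequality.

**Theorem 2.3** *Assume in addition that $f$ is differentiable, with $\nabla f$ Lipschitz on bounded sets. If $\gamma>0$ and $\beta\gamma^2>\sin^2\theta$, then every solution $x\in C^2([0,\infty[;H)$ of* (HBF) *converges weakly to a point of $S$.*

**Proof.** Fix $z\in S$, and extend $x$ affinely to $[-1,0]$ with $x(-1)=z$. Let $b(t):=B_z(x(t))$. Applying (4) on uniform subdivisions of $[-1,T]$ and refining them, we get
$$-\int_{-1}^T\langle b,\dot x\rangle\le\sin\theta\,\Big(\int_{-1}^T|b|^2\Big)^{1/2}\Big(\int_{-1}^T|\dot x|^2\Big)^{1/2}.$$
Now multiply (HBF) by $\dot x$ and integrate over $[0,T]$. Since $F\ge F(z)$, Young's inequality gives
$$\frac12|\dot x(T)|^2+\gamma\int_0^T|\dot x|^2\le C+\frac{\beta\gamma}2\int_0^T|b|^2+\frac{\sin^2\theta}{2\beta\gamma}\int_0^T|\dot x|^2.\tag{11}$$
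By (9), the function $\varphi:=\frac12|x-z|^2$ satisfies, for $t>0$,
$$\ddot\varphi+\gamma\dot\varphi+\beta|b|^2\le|\dot x|^2.\tag{12}$$
We integrate (12), multiply by $\gamma/2$ and add (11). The result is
$$\frac14|\dot x(T)|^2+\frac14|\dot x(T)+\gamma(x(T)-z)|^2+\frac{\beta\gamma^2-\sin^2\theta}{2\beta\gamma}\int_0^T|\dot x|^2\le C .$$
Thus $x$ and $\dot x$ are bounded, and $\dot x\in L^2$. By (HBF), $\ddot x$ is bounded and Lipschitz. It follows that $\dot x(t)\to0$, then that $\ddot x(t)\to0$, and finally that $A(x(t))\to0$. Every weak cluster point of $x(t)$ therefore belongs to $S$.

From (12) we also have
$$[\dot\varphi(t)]_+\le e^{-\gamma t}[\dot\varphi(0)]_++\int_0^te^{-\gamma(t-s)}|\dot x(s)|^2ds .$$
The right side is integrable, so $\varphi(t)$ has a limit. As $z\in S$ is arbitrary, Opial's lemma [14] completes the proof. $\square$

## 3 Optimality of the conditions

The *critical inertia* of a class of maximal monotone operators with zeros is the infimum of those $\alpha\in[0,1[$ for which weak convergence fails for some operator in the class, some constant $\lambda>0$ and some starting points. We denote it by:

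- $\alpha^*(\theta)$ for the operators of angle at most $\theta$;
- $\alpha^*_{\rm lin}(\theta)$ for the $\theta$-sectorial matrices of any size;
- $\alpha^*_n$ for the $n$-cyclically monotone operators.

**Theorem 3.1**

(a) *$\alpha^*(\theta)\ge\cos\theta$ for $0<\theta<\pi/2$, and $\alpha^*(\theta)=\cos\theta+O(\theta^3)$ as $\theta\to0$. The upper estimate comes from periodic orbits in $\mathbb R^2$.*

(b) *$1-\frac14\tan^2\theta\le\alpha^*_{\rm lin}(\theta)\le2\cos\frac\theta2-1$ for $0<\theta<\pi/2$. Hence $\alpha^*_{\rm lin}(\theta)=1-\theta^2/4+O(\theta^4)$.*

(c) *For every $n\ge3$,*
$$\max\Big\{\cos\frac\pi n,\ \frac{4n-7}{4n-5}\Big\}\le\alpha_n^*\le2\cos\frac\pi{2n}-1 .$$

**Proof.** The lower bounds in (a) and (c) are Theorem 2.1 and Proposition 2.2(b). For the rest, identify $\mathbb R^2$ with $\mathbb C$ and consider $x^k:=e^{ik\omega}$, with $0<\omega<\pi$. For $0<\alpha<1$,
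$$\alpha d^{k-1}-d^k=2\sin\frac\omega2\;e^{-i\omega/2}\big(\alpha\sin\omega-i(1-\alpha\cos\omega)\big)\,x^k .$$
This is a fixed positive multiple of $e^{-i(\psi+\omega/2)}x^k$, where $\psi\in\,]0,\pi/2[$ is defined by
$$\tan\psi=\frac{1-\alpha\cos\omega}{\alpha\sin\omega},\qquad\text{that is,}\qquad\alpha=\frac{\cos\psi}{\cos(\omega-\psi)}.\tag{13}$$
Conversely, if $0<\omega<2\psi<\pi$, then (13) defines a number $\alpha\in\,]0,1[$. Suppose that for some $\kappa>0$
$$\kappa\,e^{-i(\psi+\omega/2)}x^k\in A(x^k)\qquad\text{for all }k.\tag{14}$$
Then the nonconvergent sequence $\{x^k\}$ is generated by (Inertial-Prox), with this $\alpha$ and a suitable constant $\lambda>0$.

*Upper bounds in (b) and (c).* The rotation $A(x)=e^{-i\theta}x$ satisfies (14) with $\omega=\theta/2$ and $\psi=3\theta/4$. The corresponding inertia is $\cos(3\theta/4)/\cos(\theta/4)=2\cos(\theta/2)-1$. For $\theta=\pi/n$ this rotation is $n$-cyclically monotone, by Asplund's theorem.

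*Lower bound in (b).* Let $M$ be a $\theta$-sectorial matrix, and let $0<\alpha<1-\frac14\tan^2\theta$ (the case $\alpha=0$ is covered by Theorem A). Since $M$ is monotone, the space is the direct sum of its kernel and its range, both invariant. On the kernel $d^{k+1}=\alpha d^k$, so this component converges. On the range, every eigenvalue $a$ of $M$ is nonzero with $|\arg a|\le\theta$. We must show that the roots of
$$(1+\lambda a)\zeta^2-(1+\alpha)\zeta+\alpha=0$$
lie in the open unit disc. They are continuous in $\lambda>0$ and tend to $0$ as $\lambda\to\infty$, so it is enough to exclude roots of modulus one.

The numbers $\pm1$ are not roots. A root $e^{\pm i\omega}$, with $0<\omega<\pi$, would force $\psi+\omega/2=|\arg a|\le\theta$, with $\psi$ given by (13). By superadditivity of the tangent, we would then have
$$\tan\theta\ge\tan\frac\omega2+\tan\psi=2\tan\frac\omega2+\frac{1-\alpha}{\alpha\sin\omega}\ge\omega+\frac{1-\alpha}\omega\ge2\sqrt{1-\alpha},$$
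contrary to the choice of $\alpha$.

*Upper bound in (a).* The idea is to gain an extra angle $\omega/2$ at the iterates by making the potential part of $A$ polyhedral near them, while the curl is confined to a smaller disc. Let $\theta$ be small, and set
$$\omega:=\frac{2\pi}{\lceil2\pi/\theta\rceil},\qquad\tau:=\frac{\tan\theta}{1-\tan\theta},\qquad\rho:=1-\omega,\qquad u_j:=e^{i(j-1/2)\omega},\qquad r:=2\sin\frac\omega4 .$$
Both $\omega$ and $\tau$ are $\theta+O(\theta^2)$, and $r<\omega/2$. Define the convex function
$$f(x):=\max\Big\{\tfrac12|x|^2,\ \max_j\big(\langle u_j,x\rangle-\tfrac12+\tfrac12r^2\big)\Big\}.$$
The $j$-th affine function exceeds $\frac12|x|^2$ by $\frac12(r^2-|x-u_j|^2)$. Hence $f(x)=\frac12|x|^2$ in a neighborhood of the disc $|x|\le\rho$. Moreover $|x^k-u_j|\ge r$ for all $j$, with equality for $j=k$, so $u_k\in\partial f(x^k)$. Next define
$$W(x):=\begin{cases}\tau x-i\tau x,&|x|\le\rho,\\ \tau x-i\tau\rho^2/\bar x,&|x|\ge\rho.\end{cases}$$
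For $|x|>\rho$, the derivative $W'(x)u=\tau u+i\tau\rho^2\bar u/\bar x^2$ is symmetric and positive semidefinite. For $|x|<\rho$, its symmetric part is $\tau I$. Thus $W$ is Lipschitz and monotone, and $A:=\partial f+W$ is maximal monotone with $0\in A(0)$.

We check that $A$ has angle at most $\theta$. Let $(x,g):U\to G(A)$ be Lipschitz. On the subset of $U$ where $|x|\le\rho$, the Lipschitz maps $g$ and $(1+\tau-i\tau)x$ coincide, so their derivatives coincide almost everywhere there. Since $\tau/(1+\tau)=\tan\theta$, inequality (3) holds on this set. On the open set where $|x|>\rho$, the pair $(x,g-W(x))$ takes values in $G(\partial f)$ and $W'(x)$ is symmetric and positive semidefinite. So (3) holds there even with angle $0$.

Finally, $A(x^k)$ contains
$$u_k+W(x^k)=\big(1+\tau e^{i\omega/2}(1-i\rho^2)\big)\,e^{-i\omega/2}x^k .$$
The first factor is $1+\theta-i\theta+O(\theta^2)$, so (14) holds with $\psi=\theta+O(\theta^2)$. By (13), the periodic sequence $\{x^k\}$ is generated with
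$$\alpha=\frac{\cos\psi}{\cos(\omega-\psi)}=\cos\theta+O(\theta^3).\qquad\square$$

In the cocoercive case, linear examples already show that the conditions on $\beta\gamma^2$ are exact.

**Proposition 3.1** *Let $0<\theta<\pi/2$ and $\beta,\gamma>0$.*

(a) *If $\beta\gamma^2\le\sin^2\theta$, there is a $\beta$-cocoercive linear operator of angle at most $\theta$ on $\mathbb R^2$ for which* (HBF) *has a nonconstant periodic solution.*

(b) *If $\beta\gamma^2<\sin^2\theta$, there is such an operator for which the scheme* (1) *has an unbounded orbit for all small $h>0$.*

*When $\theta=\pi/n$, these operators are $n$-cyclically monotone.*

**Proof.** Multiplication by $a\in\mathbb C\setminus\{0\}$ is $\beta$-cocoercive if and only if $\operatorname{Re}(1/a)\ge\beta$. For $a=\omega^2+i\gamma\omega$, with $\omega>0$, we have $\arg a=\arctan(\gamma/\omega)$ and $\operatorname{Re}(1/a)=1/(\omega^2+\gamma^2)$, and $e^{-i\omega t}$ solves (HBF). The choice $\omega=\gamma\cot\theta$ proves (a).

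For (b), take $\omega$ slightly larger, so that $\arg a<\theta$ and $\operatorname{Re}(1/a)>\beta$. These strict inequalities persist for $a:=-s^2-\gamma s$, where $s:=\delta-i\omega$ and $\delta>0$ is small. The sequence $x^k:=(1-hs)^{-k}$ solves the scheme, and it is unbounded when $h<2\delta/|s|^2$. The last assertion is Asplund's theorem. $\square$

Two questions remain open. One is the exact value of $\alpha^*(\theta)$ at a fixed angle. The other is whether $n^2(1-\alpha_n^*)$ converges. By Theorem 3.1(c), its cluster points lie in $[\pi^2/4,\pi^2/2]$. The nonlinear example above does not settle this, since we have only shown that it has small angle, not that it is $n$-cyclically monotone.
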